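\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\yref}{y_{\mathrm{ref}}}

\title{Funnel control for a class of semilinear infinite-dimensional systems:\\ a short proof in the original state space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Hastir, Winkin and Dochain on funnel control of semilinear systems on real Hilbert spaces. The assumptions are theirs: a $C_0$-semigroup, a globally Lipschitz nonlinearity, input and output vectors that have positive inner product and lie in the domains of the generator and of its adjoint, and Bounded-Input-State Bounded-Output (BISBO) stable internal dynamics. The internal dynamics are solved with the semigroup of the plant itself, and one contraction estimate yields their existence, causality and Lipschitz continuity together. The tracking property follows from the same estimate and a scalar inequality. Neither the Byrnes--Isidori theorem nor an abstract funnel theorem is used. The tracking argument is also applied, without smoothing the shape functions, to a plug-flow reactor with bounded initial temperature and to a damped sine-Gordon equation with a modal output.
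\end{abstract}

\section{Introduction}

A funnel controller keeps a tracking error between prescribed time-varying bounds by raising its gain when the error approaches them. It was introduced by \citet{IRS} for systems with relative degree one and extended to any known relative degree by \citet{BLR}. In these works the internal dynamics are represented by an operator $T$ that must be causal, be locally Lipschitz and map bounded functions to bounded functions. \citet{IST} brought a class of linear infinite-dimensional systems into this framework by constructing a Byrnes--Isidori form, and \citet{BPS} allowed more general linear internal dynamics.

Semilinear systems were treated by \citet{HWD}. Their main result, Theorem~3.1, states that the operator $T$ of such a system has the three required properties.\footnote{Numbers refer to the arXiv version of that paper.} The proof puts the system in block form and takes from \citet{IST} the fact that the internal block generates a semigroup. It then checks the properties one at a time, using Gronwall's lemma for the Lipschitz property. Tracking is deduced from the theorem of \citet{BLR}, which rests on an existence theory for functional differential equations. Later, \citet{HHSW} studied semilinear internal dynamics with unbounded input and output operators, again by way of an abstract funnel theorem.

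The contribution of this paper is a shorter proof of both the theorem of \citet{HWD} and its closed-loop consequence, under the same assumptions. The internal dynamics say that the state equation holds up to a multiple of the input vector. In the integrated equation, one inner product determines that multiple. What remains is a Lipschitz perturbation of the original linear equation, and the estimate that solves it already contains causality and Lipschitz continuity. Thus no second semigroup, no Gronwall argument and no continuation of maximal solutions is needed. The results used without proof are Banach's fixed point theorem and the equivalence of the two usual definitions of a mild solution.

The individual devices are known. The weighted norm is due to \citet{Bielecki}. Subtracting a lift of a prescribed signal is familiar from boundary control \citep{Fattorini}, and linear zero dynamics are described by a rank-one feedback in \citet{MR}. The scalar inequality is the usual one of funnel control \citep{IRS}. Saturated funnel controllers are studied by \citet{HIR}, and \citet{HR} truncate a funnel nonlinearity and remove the truncation by a first-exit argument in their work on passive systems.

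Section~\ref{sec:class} recalls the system class and the control objective. The proofs are in Section~\ref{sec:proof}. Two examples are discussed in Section~\ref{sec:appl}, and Section~\ref{sec:concl} concludes.

\section{System class and control objective}\label{sec:class}

This section fixes the notation and states the assumptions of \citet{HWD}.

\subsection{General framework}

On a real Hilbert space $H$, consider the system with scalar input $u$ and scalar output $y$
\begin{equation}\label{plant}
\dot x=Ax+f(x)+b(u+d),\qquad y=\ip{x}{c},\qquad x(0)=x_0\in H.
\end{equation}

\begin{assum}\label{asA}
The operator $A$ generates a $C_0$-semigroup $(e^{tA})_{t\ge0}$ on $H$. We fix $M\ge1$ and $\omega\ge0$ with $\|e^{tA}\|\le Me^{\omega t}$.
\end{assum}

\begin{assum}\label{asF}
The map $f:H\to H$ is globally Lipschitz.
\end{assum}

\begin{assum}\label{asB}
One has $b\in D(A)$, $c\in D(A^*)$, $\gamma:=\ip bc>0$ and $d\in L^\infty(\R^+,\R)$.
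\end{assum}

Let $G$ be a linear operator and let $w$ be locally integrable. A continuous function $x$ is a \emph{mild solution} of $\dot x=Gx+w$, $x(0)=x_0$, if for every $t$ in its interval of definition
\begin{equation}\label{mild}
\int_0^t x\in D(G)\qquad\text{and}\qquad x(t)=x_0+G\int_0^t x+\int_0^t w.
\end{equation}
If $G$ generates a $C_0$-semigroup, this is equivalent to
\begin{equation}\label{voc}
x(t)=e^{tG}x_0+\int_0^te^{(t-s)G}w(s)\,ds\qquad\text{for all such }t,
\end{equation}
see \citet[Proposition~3.1.16]{ABHN}. In a semilinear equation, $w$ is evaluated along $x$.

Put $\beta=b/\gamma$, and let $P^\perp$ be the orthogonal projection onto $\I=\{b\}^\perp$. Since $\ker P^\perp=\R\beta$ and $\ip\beta c=1$, a vector $x\in H$ is determined by its two \emph{coordinates} $\ip xc$ and $P^\perp x$. The vector with coordinates $(y,\eta)\in\R\times\I$ is
\[
X(y,\eta)=\eta+(y-\ip\eta c)\beta .
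\]
For $y\in\C(\R^+,\R)$, the \emph{internal dynamics} are
\begin{equation}\label{internal}
\dot\eta=Q\eta+Ry+P^\perp f(X(y,\eta)),\qquad \eta(0)=\eta_0\in\I,
\end{equation}
where the linear operators $Q$ and $R$ are defined by
\begin{equation}\label{QR}
Q\eta+Ry=P^\perp AX(y,\eta),\qquad y\in\R,\quad \eta\in D(Q)=D(A)\cap\I .
\end{equation}
For fixed $\eta_0$, and with $\eta$ the mild solution of \eqref{internal}, the operator of interest is
\begin{equation}\label{T}
T(y)(t)=g\bigl(X(y(t),\eta(t))\bigr),\qquad g(x):=\ip x{A^*c}+\ip{f(x)}c .
\end{equation}
The function $g:H\to\R$ is globally Lipschitz. Equations \eqref{internal} and \eqref{T} are (18) and (19) of \citet{HWD}. Indeed, in their notation $X=U^*$, $f\circ X=\tilde f$, $\ip{X(y,0)}{A^*c}=P_0y$ and $\ip{X(0,\eta)}{A^*c}=S\eta$.

\begin{assum}[BISBO stability]\label{asS}
For all $k_0,k_1>0$ there is $\tilde k>0$ such that every mild solution of \eqref{internal} on $\R^+$ with $\|\eta_0\|\le k_0$ and $\sup|y|\le k_1$ satisfies $\sup\|\eta\|\le\tilde k$.
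\end{assum}

The properties to be proved are the following, where $y,y_1,y_2$ range over $\C(\R^+,\R)$.
\begin{itemize}
\item[(P1)] \emph{Boundedness.} For each $k_1>0$ there is $k_2>0$ such that $\sup|y|\le k_1$ implies $\sup|T(y)|\le k_2$.
\item[(P2)] \emph{Causality.} If $y_1=y_2$ on $[0,t)$, then $T(y_1)=T(y_2)$ on $[0,t)$.
\item[(P3)] \emph{Local Lipschitz continuity.} For each $t\ge0$ and $\bar y\in\C([0,t],\R)$ there are $\tau,\delta,\rho>0$ such that
\[
\sup_{[t,t+\tau]}|T(y_1)-T(y_2)|\le\rho\sup_{[t,t+\tau]}|y_1-y_2|
\]
whenever $y_i=\bar y$ on $[0,t]$ and $|y_i-\bar y(t)|<\delta$ on $[t,t+\tau]$ for $i=1,2$.
\end{itemize}

\subsection{Control objective}

Fix $\yref,\phi\in W^{1,\infty}(\R^+,\R)$ with $\phi>0$ on $\R^+$ and $\liminf_{t\to\infty}\phi(t)>0$. Then $1/\phi$ is bounded. The error $e=y-\yref$ is to be kept in the funnel $\phi|e|<1$ by the feedback
\begin{equation}\label{funnel}
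u=-ke,\qquad k=\frac1{1-\phi^2e^2}.
\end{equation}
A \emph{closed-loop solution} is a mild solution of \eqref{plant}, \eqref{funnel} on an interval $[0,t_*)$, $0<t_*\le\infty$, along which $\phi|e|<1$.

\section{Analysis in the original state space}\label{sec:proof}

In this section the Picard--Bielecki estimate is recalled with its proof. It is then applied to the internal dynamics and to the closed loop.

\begin{lem}\label{picard}
Let Assumption~\ref{asA} hold. Let $F:\R^+\times\R\times H\to H$ satisfy $F(\cdot,y,z)\in L^\infty(\R^+,H)$ for all $(y,z)$ and, for some $L>0$,
\[
\|F(t,y_1,z_1)-F(t,y_2,z_2)\|\le L\bigl(|y_1-y_2|+\|z_1-z_2\|\bigr).
\]
Put $\lambda=\omega+2ML$ and $\|z\|_\tau=\max_{0\le t\le\tau}e^{-\lambda t}\|z(t)\|$. For $z_0\in H$ and $y\in\C(\R^+,\R)$, the problem $\dot z=Az+F(t,y,z)$, $z(0)=z_0$, has exactly one mild solution on each $[0,\tau]$, and hence on $\R^+$. The solutions for $y_1$ and $y_2$, with the same $z_0$, satisfy $\|z_1-z_2\|_\tau\le\|y_1-y_2\|_\tau$.
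\end{lem}

\begin{proof}
Let $\Psi(y,z)(t)=e^{tA}z_0+\int_0^te^{(t-s)A}F(s,y(s),z(s))\,ds$. Since $ML\int_0^te^{(\omega-\lambda)(t-s)}ds\le\frac12$,
\[
\|\Psi(y_1,z_1)-\Psi(y_2,z_2)\|_\tau\le\tfrac12\|y_1-y_2\|_\tau+\tfrac12\|z_1-z_2\|_\tau .
\]
So $\Psi(y,\cdot)$ is a contraction of $\C([0,\tau],H)$. The same inequality at the fixed points gives the last claim.
\end{proof}

The next statement contains Theorem~3.1 of \citet{HWD}.

\begin{thm}\label{main}
Let Assumptions~\ref{asA}--\ref{asS} hold and let $\eta_0\in\I$. For every $y\in\C(\R^+,\R)$, equation \eqref{internal} has exactly one mild solution on each $[0,\tau]$ and on $\R^+$. The operator $T$ maps $\C(\R^+,\R)$ into itself and satisfies \textup{(P1)--(P3)}.
\end{thm}

\begin{proof}
\emph{Step 1: the internal dynamics as an equation on $H$.}
Put $z_0=X(0,\eta_0)$. For a continuous $H$-valued function $x$ whose integrals $\int_0^tx$ lie in $D(A)$, consider the defect
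\[
r(t)=x(t)-z_0-A\int_0^tx-\int_0^tf(x).
\]
Since $c\in D(A^*)$ and $\ip{z_0}c=0$,
\begin{equation}\label{defect}
\ip{r(t)}c=\ip{x(t)}c-\int_0^tg(x).
\end{equation}
The condition on the integrals is unchanged when a continuous multiple of $\beta\in D(A)$ is added to $x$. It therefore holds automatically in (i) and (iv) below. The following are equivalent:
\begin{itemize}
\item[(i)] $x=X(y,\eta)$ for a mild solution $\eta$ of \eqref{internal};
\item[(ii)] $\ip xc=y$ and $P^\perp r=0$;
\item[(iii)] $r(t)=\bigl(y(t)-\int_0^tg(x)\bigr)\beta$ for all $t$;
\item[(iv)] $z=x-y\beta$ is a mild solution of
\begin{equation}\label{z}
\dot z=Az+yA\beta+f(z+y\beta)-g(z+y\beta)\beta,\qquad z(0)=z_0 .
\end{equation}
\end{itemize}
Indeed, by \eqref{QR}, (ii) is the integrated form \eqref{mild} of (i), with $\eta=P^\perp x$. By \eqref{defect}, the two coordinates of (iii) are the two equations in (ii). Finally, substituting $x=z+y\beta$ turns (iii) into the integrated form of \eqref{z}.

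\emph{Step 2: the three properties.}
Lemma~\ref{picard} applies to \eqref{z}. Hence $\eta=P^\perp z$ exists and is unique, and $T(y)=g(z+y\beta)$ is continuous. Let $L_g>0$ be a Lipschitz constant of $g$ and put $C=L_g(1+\|\beta\|)$. The lemma also gives
\[
|T(y_1)(t)-T(y_2)(t)|\le C\max_{0\le s\le t}e^{\lambda(t-s)}|y_1(s)-y_2(s)|,\qquad t\ge0 .
\]
This yields (P2), and it yields (P3) with arbitrary $\tau,\delta>0$ and $\rho=Ce^{\lambda\tau}$. Property (P1) follows from Assumption~\ref{asS}, because the Lipschitz function $g\circ X$ is bounded on bounded sets.
\end{proof}

\begin{rem}
\citet{HWD} write the solution of \eqref{internal} in the form \eqref{voc} with $G=Q$. By the equivalence of \eqref{mild} and \eqref{voc}, it is the solution found above. That $Q$ generates a semigroup is needed only to write their formula, and plays no part in the proof.
\end{rem}

The closed-loop statement could now be quoted from \citet{BLR}. For the present class it also has a short direct proof.

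\begin{thm}\label{loop}
Let Assumptions~\ref{asA}--\ref{asS} hold, let $\yref$ and $\phi$ be as in Section~\ref{sec:class}, and let $x_0\in H$ satisfy $\phi(0)|e(0)|<1$. Then:
\begin{enumerate}
\item there is a closed-loop solution on $\R^+$, and every closed-loop solution is a restriction of it;
\item the functions $u$, $k$ and $y$ are bounded;
\item there is $\epsilon>0$ such that $|e(t)|\le1/\phi(t)-\epsilon$ for all $t\ge0$;
\item the state $x$ is bounded.
\end{enumerate}
\end{thm}

\begin{proof}
Put $v=\phi e$. Call a mild solution of \eqref{plant} on some $[0,\tau]$, with continuous input $u$, \emph{confined} if $|v|\le1$ on $[0,\tau]$. Its output is bounded by $k_1=\|\yref\|_\infty+\|1/\phi\|_\infty$.

\emph{Step 1: a uniform bound.}
The two coordinates of the integrated form of \eqref{plant} say that $y$ is absolutely continuous with
\begin{equation}\label{ydot}
\dot y=g(x)+\gamma(u+d)\quad\text{a.e.},
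\end{equation}
and that $\eta=P^\perp x$ solves \eqref{internal} with $\eta_0=P^\perp x_0$. For a confined solution, extend $y$ by the constant $y(\tau)$. By Theorem~\ref{main}, $\eta$ extends to a solution of \eqref{internal} on $\R^+$. Assumption~\ref{asS} then bounds $\eta$, hence $x=X(y,\eta)$ and $g(x)$, independently of $\tau$ and $u$. So there is $K$ such that, along every confined solution,
\begin{equation}\label{apriori}
y\text{ is absolutely continuous and }|\dot y-\gamma u|\le K\text{ a.e.}
\end{equation}

\emph{Step 2: capping the gain.}
By \eqref{apriori}, confined solutions satisfy
\[
|\dot v-\gamma\phi u|\le K':=\|\dot\phi/\phi\|_\infty+\|\phi\|_\infty\bigl(K+\|\dot y_{\mathrm{ref}}\|_\infty\bigr)\quad\text{a.e.}
\]
Choose $\sigma\in(|v(0)|,1)$ with $\gamma\sigma/(1-\sigma^2)\ge K'$. Besides \eqref{funnel}, consider the feedback
\begin{equation}\label{cap}
u=-ke,\qquad k=\frac1{1-\min\{v^2,\sigma^2\}}.
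\end{equation}
Under either feedback, $k\ge1/(1-\sigma^2)$ wherever $|v|\ge\sigma$. Almost everywhere on that set, a confined solution therefore satisfies
\[
v\dot v\le|v|\,(K'-\gamma k|v|)\le0 .
\]
So $\max\{v^2,\sigma^2\}$ is nonincreasing. Hence \emph{under either feedback, a confined solution satisfies $|v|\le\sigma$}, and the two feedbacks agree along it.

The feedback \eqref{cap} equals $-h(\phi e)/\phi$, where $h(s)=s/(1-\min\{s^2,\sigma^2\})$ is globally Lipschitz. It is thus Lipschitz in $x$ uniformly in $t$, and bounded in $t$ for fixed $x$. Lemma~\ref{picard}, with $F$ independent of its second argument, shows that \eqref{plant}, \eqref{cap} has a unique mild solution on $\R^+$. If $|v|$ reached $1$ at a first time $\tau$, this solution would be confined on $[0,\tau]$, which would give $|v(\tau)|\le\sigma<1$. So $|v|\le\sigma$ on $\R^+$, and we have a closed-loop solution. Any other closed-loop solution is confined on every $[0,\tau]$ in its domain. It therefore solves \eqref{plant}, \eqref{cap} and coincides with this one.

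Finally, $k\le1/(1-\sigma^2)$ and $|e|\le\sigma/\phi$. This gives items 2 and 3, with $\epsilon=(1-\sigma)/\|\phi\|_\infty$. Item 4 follows from Step~1.
\end{proof}

\begin{rem}\label{rough}
Step~2 uses the conditions $b\in D(A)$, $c\in D(A^*)$ and Assumption~\ref{asS} only through \eqref{apriori}. Items 1--3 therefore remain true when these three hypotheses are replaced by $b,c\in H$ and \eqref{apriori}.
\end{rem}

\section{Applications}\label{sec:appl}

In both examples of \citet{HWD}, a partial Fourier sum is used in place of the constant shape function, so that Assumption~\ref{asB} holds. Remark~\ref{rough} allows the constant function to be kept. Below, $d=0$, $\phi(0)|e(0)|<1$, and $\zeta\in[0,1]$ is the space variable.

\subsection{Plug-flow tubular reactor}

On $H=L^2(0,1)^2$, consider
\[
\partial_t\theta_1=-\partial_\zeta\theta_1+a(u-\theta_1)+\mu\psi(\theta_1,\theta_2),\qquad
\partial_t\theta_2=-\partial_\zeta\theta_2+\psi(\theta_1,\theta_2),
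\]
with $\theta_1(t,0)=\theta_2(t,0)=0$ and $y=\int_0^1\theta_1\,d\zeta$. Here $a,\mu>0$, and $\psi:\R^2\to\R$ is bounded and Lipschitz, as is the Arrhenius rate of \citet{HWD}. Assumptions~\ref{asA} and~\ref{asF} hold and $\gamma=a$, but $b=(a,0)\notin D(A)$ and $c=(1,0)\notin D(A^*)$. We assume that the initial temperature $\theta^0=\theta_1(0,\cdot)$ lies in $L^\infty(0,1)$, and we extend it by zero.

Take a confined solution on $[0,\tau]$. Put $w=\mu\psi(\theta_1,\theta_2)$, $\bar w=\int_0^1w\,d\zeta$ and $W=\mu\sup|\psi|$. Formula \eqref{voc} reads
\[
\theta_1(t,\zeta)=e^{-at}\theta^0(\zeta-t)+\int_0^{\min\{t,\zeta\}}e^{-as}\bigl[au(t-s)+w(t-s,\zeta-s)\bigr]ds .
\]
Let $q\in L^\infty(0,\tau)$ be the right-hand side at $\zeta=1$, that is, the outlet temperature. Integration in $\zeta$ and Fubini's theorem give the heat balance
\begin{equation}\label{balance}
e^{at}y(t)=y(0)+\int_0^te^{as}(au+\bar w-q)(s)\,ds .
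\end{equation}
With $m=\min\{t,1\}$, the input term in $q(t)$ is therefore
\[
\int_0^me^{-as}au(t-s)\,ds=y(t)-e^{-am}y(t-m)+\int_0^me^{-as}(q-\bar w)(t-s)\,ds .
\]
It follows that
\[
\|q\|_\infty\le\|\theta^0\|_\infty+2W+2k_1+\frac{1-e^{-a}}a\,\|q\|_\infty .
\]
Since $1-e^{-a}<a$, this bounds $q$ independently of $\tau$ and $u$. By \eqref{balance}, $\dot y-au=\bar w-q-ay$ almost everywhere. So \eqref{apriori} holds, and items 1--3 of Theorem~\ref{loop} follow for the exact mean temperature.

\subsection{Damped sine-Gordon equation}

For $\alpha>\pi$ and $\nu\in\R$, consider
\[
\partial_{tt}\xi=\partial_{\zeta\zeta}\xi-\alpha\partial_t\xi+\nu\sin\xi+u,\qquad \xi(t,0)=\partial_\zeta\xi(t,1)=0 .
\]
The state $x=(\xi,\partial_t\xi)$ lies in $H=\{x_1\in H^1(0,1):x_1(0)=0\}\times L^2(0,1)$, with $\|x\|^2=\|x_1'\|_{L^2}^2+\|x_2\|_{L^2}^2$. The damped wave operator $A$ and $f(x)=(0,\nu\sin x_1)$ satisfy Assumptions~\ref{asA} and~\ref{asF}, while $b=(0,1)\notin D(A)$. The output vector of \citet{HWD} is
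\[
c=(-1/p,\,1)\sin(\pi\zeta/2),\qquad p=\tfrac12\bigl(-\alpha+\sqrt{\alpha^2-\pi^2}\bigr),
\]
so that $\gamma=2/\pi$. One has $A^*x=(-x_2,-x_1''-\alpha x_2)$ on $D(A^*)=D(A)$, and $p^2+\alpha p+\pi^2/4=0$. Hence $A^*c=pc$. Equation \eqref{ydot} does not require $b\in D(A)$, and along confined solutions it gives
\[
|\dot y-\gamma u|=|py+\ip{f(x)}c|\le|p|k_1+|\nu| .
\]
Thus \eqref{apriori} holds, and items 1--3 of Theorem~\ref{loop} follow.

\section{Conclusion and perspectives}\label{sec:concl}

The theorem of \citet{HWD} has been proved under its original assumptions by rewriting the internal dynamics as equation \eqref{z} and applying one contraction estimate. With a cap on the gain that is never active, the same estimate gives the closed-loop result for this class. The general theorem of \citet{BLR}, which covers other operators and higher relative degree, is neither used nor reproved.

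The two examples show that the domain conditions on $b$ and $c$ are not necessary for tracking. It would be useful to have a general criterion for \eqref{apriori} without them, and to find an analogue of \eqref{z} for higher relative degree.

\begin{thebibliography}{99}

\bibitem[Arendt et~al.(2011)]{ABHN}
Arendt, W., Batty, C.J.K., Hieber, M., Neubrander, F., 2011. \emph{Vector-valued Laplace Transforms and Cauchy Problems}, 2nd ed. Birkh\"auser, Basel.

\bibitem[Berger et~al.(2018)]{BLR}
Berger, T., L\^e, H.H., Reis, T., 2018. Funnel control for nonlinear systems with known strict relative degree. \emph{Automatica} 87, 345--357.

\bibitem[Berger et~al.(2020)]{BPS}
Berger, T., Puche, M., Schwenninger, F.L., 2020. Funnel control in the presence of infinite-dimensional internal dynamics. \emph{Systems Control Lett.} 139, 104678.

\bibitem[Bielecki(1956)]{Bielecki}
Bielecki, A., 1956. Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires. \emph{Bull. Acad. Polon. Sci. Cl. III} 4, 261--264.

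\bibitem[Fattorini(1968)]{Fattorini}
Fattorini, H.O., 1968. Boundary control systems. \emph{SIAM J. Control} 6, 349--385.

\bibitem[Hastir et~al.(2023)]{HHSW}
Hastir, A., Hosfeld, R., Schwenninger, F.L., Wierzba, A.A., 2023. BIBO stability for funnel control: semilinear internal dynamics with unbounded input and output operators. arXiv:2302.09175.

\bibitem[Hastir and Reis(2026)]{HR}
Hastir, A., Reis, T., 2026. Prescribed-performance position tracking for infinite-dimensional passive systems. arXiv:2608.10940. See also their paper Safety-constrained position tracking of a flexible transmission system, arXiv:2610.31061.

\bibitem[Hastir et~al.(2021)]{HWD}
Hastir, A., Winkin, J.J., Dochain, D., 2021. Adaptive output error feedback for a class of nonlinear infinite-dimensional systems. arXiv:2111.06713. Journal version: Funnel control for a class of nonlinear infinite-dimensional systems, \emph{Automatica} 152 (2023), 110964.

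\bibitem[Hopfe et~al.(2010)]{HIR}
Hopfe, N., Ilchmann, A., Ryan, E.P., 2010. Funnel control with saturation: nonlinear SISO systems. \emph{IEEE Trans. Automat. Control} 55, 2177--2182.

\bibitem[Ilchmann et~al.(2002)]{IRS}
Ilchmann, A., Ryan, E.P., Sangwin, C.J., 2002. Tracking with prescribed transient behaviour. \emph{ESAIM Control Optim. Calc. Var.} 7, 471--493.

\bibitem[Ilchmann et~al.(2016)]{IST}
Ilchmann, A., Selig, T., Trunk, C., 2016. The Byrnes--Isidori form for infinite-dimensional systems. \emph{SIAM J. Control Optim.} 54, 1504--1534.

\bibitem[Morris and Rebarber(2007)]{MR}
Morris, K., Rebarber, R., 2007. Feedback invariance of SISO infinite-dimensional systems. \emph{Math. Control Signals Systems} 19, 313--335.

\end{thebibliography}

\end{document}
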